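# Empirical Bayes variant detection with arbitrary site-specific sequencing errors: two pools and π/2 reads per chromosome

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pooled sequencing, a rare variant and an error-prone site both produce an excess of nonreference reads. The optimality theory for empirical Bayes variant calling avoids this ambiguity by assuming one known error rate and a parametric prior for allele frequencies. We remove both assumptions. Each of $p$ sites has its own unknown frequency and error rate, related in any way, and only an upper bound on the error rates is given. We construct a procedure that controls the false discovery rate in finite samples for every parameter configuration. With two or more pools, it asymptotically finds as many variants as the Bayes oracle. For large pools we also determine the minimax number of discoveries lost to the oracle. It is $p^{1-\omega/2+o(1)}$, where $\omega$ is the harmonic measure of an explicit planar set, and the exponent is the same when the error rate is known. For an even number of pools, the loss is $p^{1/2+o(1)}$ if and only if the coverage is at least $\pi/2$ reads per chromosome. With a single pool it is $p^{1-o(1)}$ at every coverage.

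## 1. Introduction

Library preparation is a major cost in sequencing a large cohort. Studies that aim to discover variants therefore often mix the DNA of many individuals and prepare one library per pool. Pooling dilutes the signal. One carrier among $N$ chromosomes contributes a fraction $1/N$ of the reads, which may be comparable to the sequencing error rate. That rate can vary by orders of magnitude along the genome [Muralidharan et al. (2012)], and the few erroneous reads at a site do not determine it accurately.

Zhao, Wang and Wei (2013) posed variant calling as the problem of finding the most variants subject to control of the false discovery rate (FDR). Working in the binomial–binomial model of Wei et al. (2011), they showed that an empirical Bayes rule asymptotically matches the oracle of Sun and Cai (2007). Their result assumes a known global error rate and a uniform prior for the nonzero frequencies, and it controls the FDR asymptotically and on average over that prior. Local error rates are the first open problem in their discussion.

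Several methods address such errors in practice. Bansal (2010) compares allele counts across pools, one site at a time. Muralidharan et al. (2012) fit positional error rates with a logit-normal model and reference or matched normal samples. Karimnezhad and Perkins (2024) develop another caller based on local false discovery rates. To our knowledge, none has been shown to match an oracle when errors and frequencies are both nonparametric. The difficulty is that of an unknown null distribution [Efron (2004)]. Roquain and Verzelen (2022) determine how sparse the signals must be for an unknown Gaussian null to be harmless. Ignatiadis and Roquain (2026) combine finite-sample validity with oracle power for moderated $t$-tests under a sparse working model. We assume neither sparsity nor a working prior.

In this article we show that the oracle can be matched with finite-sample frequentist FDR control, and we find the design conditions for doing so. No control library is needed. Two pools from the same population allow the errors to be separated from the variants at a polynomial rate, whereas one pool does not. The optimal rate undergoes a phase transition in the coverage, at $\pi/2$ reads per chromosome when the number of pools is even.

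We borrow three ideas. Optimizing over all priors compatible with the data is the localization method of Ignatiadis and Wager (2022). Selecting discoveries from a confidence bound on their false proportion follows Genovese and Wasserman (2004). Evaluating a modulus of continuity [Donoho and Liu (1991)] by complex analysis was developed by Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019), who found transitions of this kind in population recovery and in the unseen species problem of Good and Toulmin (1956). In those problems the observation channel is known. Here it is unknown and changes from site to site. The new steps are to eliminate it and to identify exactly the complex region on which pooled counts are informative.

Section 2 gives the model, the procedure and its guarantees. Section 3 locates the coverage threshold, and Section 4 discusses the scope of the results. All proofs are in the Supplement that follows.

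## 2. Statistical models and methods

There are $M$ pools of $N$ chromosomes each, drawn from one population. In every pool, each of $p$ sites is covered by $K$ reads. Site $i$ has allele frequency $\theta_i$ and error rate $\varepsilon_i$. The numbers of carriers and of alternative reads in pool $j$ follow

$$
n_{ij}\sim \mathrm{Bin}(N,\theta_i),\qquad
X_{ij}\mid n_{ij}\sim \mathrm{Bin}\Big(K,\ \frac{n_{ij}}N(1-\varepsilon_i)+\frac{N-n_{ij}}N\,\frac{\varepsilon_i}3\Big), \tag{2.1}
$$

independently over pools and sites given the parameters. We observe $X_i=(X_{i1},\dots,X_{iM})$. The parameters are restricted only by

$$
(\theta_i,\varepsilon_i)\in\Theta=[0,1]\times[0,3A/N],
$$

where $0<A\le N/4$ is given. Thus the errors at a site may produce as many alternative reads as $A$ carriers in every pool.

Let $\mu_i=I(\sum_jn_{ij}>0)$. We test $H_i:\mu_i=0$, that the allele is absent from the sequenced individuals. This is the hypothesis that validation by genotyping checks. Since $\theta_i=0$ implies $\mu_i=0$, FDR control for $H_i$ also gives FDR control for the hypotheses $\theta_i=0$.

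The pairs $(\theta_i,\varepsilon_i)$ are independent with arbitrary laws, and $\Pi$ denotes the average of these laws. This covers fixed parameters, for which $\Pi$ is their empirical distribution, as well as sampling from a prior $\Pi$.

### 2.1. Oracle testing procedure

Let $\delta_i\in\{0,1\}$ be the decision to call site $i$. Put $R=\sum_i\delta_i$, $V=\sum_i\delta_i(1-\mu_i)$ and $S=R-V$. Given $\alpha\in(0,1)$, a procedure is *valid* if $\mathrm{FDR}=E\{V/(R\vee1)\}\le\alpha$ for every fixed configuration in $\Theta^p$.

For any finite signed measure $\Pi$ on $\Theta$, define

$$
f_\Pi(x)=\int P_{\theta,\varepsilon}(X=x)\,d\Pi,\qquad
f^0_\Pi(x)=\int P_{\theta,\varepsilon}(X=x,\ \mu=0)\,d\Pi .
$$

An oracle who knows the joint law $\Pi$ thresholds $\mathrm{fdr}(x)=f^0_\Pi(x)/f_\Pi(x)$, randomizing at the threshold. Its expected number of true discoveries is $pT(\Pi)$, where

$$
T(\Pi)=\max\Big\{\sum_x\phi\,(f_\Pi-f^0_\Pi):\ 0\le\phi\le1,\ \sum_x\phi\,(f^0_\Pi-\alpha f_\Pi)\le0\Big\}. \tag{2.2}
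$$

Under sampling from $\Pi$, no procedure with $EV\le\alpha ER$ does better, as one sees by taking $\phi(x)=p^{-1}\sum_iP(\delta_i=1\mid X_i=x)$. A rule that controls only the FDR can sometimes exceed this benchmark by occasionally making many false calls [Heller and Rosset (2021), Nie and Wu (2023)]. Our lower bound covers both kinds of rule.

We call $pT(\Pi)-ES$ the *regret*. The amount of clear signal is measured by

$$
\gamma(\Pi)=\sum_x\{\alpha f_\Pi(x)-f^0_\Pi(x)\}_+\ \le\ T(\Pi).
$$

For example, if a fraction $\kappa$ of the sites carry common variants, then $\gamma(\Pi)\ge\alpha\kappa-o(1)$ in the regime below.

### 2.2. Empirical Bayes estimation of the null component

For asymptotic statements, $M$ and $\alpha$ are fixed and

$$
p\to\infty,\qquad K/N\to\lambda\in(0,\infty),\qquad N/\log p\to\infty,\qquad A=o(\log p). \tag{2.3}
$$

The constant $\lambda$ is the coverage per chromosome.

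The marginal $f_\Pi$ can be estimated by counting, so the task is to recover $f^0_\Pi$ from it. The following approximation motivates the answer, although the proofs use the exact model. Write $y=MN\theta$, $b=N\varepsilon/3$ and $\zeta_j=\lambda(z_j-1)$. For a rare allele,

$$
E\prod_jz_j^{X_j}\approx\exp\{b\sigma+y(w-1)\},\qquad \sigma=\sum_j\zeta_j,\qquad w=\frac1M\sum_je^{\zeta_j}.
$$

Errors enter through $\sigma$ and carriers through $w$. When $M\ge2$, these two quantities can be varied separately. Since $P(\mu=0)\approx e^{-y}$, the null component is found at $w=0$.

Requiring $\prod_jz_j^{X_j}$ to have bounded variance for all $y$ leads to the compact sets

$$
Z(\lambda)=\Big\{\zeta\in\mathbb C^M:\frac1M\sum_je^{2\operatorname{Re}\zeta_j+|\zeta_j|^2/\lambda}\le1\Big\},\qquad
W(\lambda)=\Big\{\frac1M\sum_je^{\zeta_j}:\zeta\in Z(\lambda)\Big\}. \tag{2.4}
$$

For $M\ge2$, let $\omega=\omega_M(\lambda)$ be the probability that planar Brownian motion started at $0$ hits $W(\lambda)$ before the line $\operatorname{Re}w=1$. This harmonic measure quantifies how well one can extrapolate from $W(\lambda)$ to $0$. For $M=1$, set $\omega=0$.

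**Theorem 2.1.** *Let $M\ge2$ and assume (2.3). Suppose that two probability measures $\Pi,\Pi'$ on $\Theta$, which may depend on $p$, satisfy*

$$
\max_{x:\ \max_jx_j\le(\log p)^2}\Big|\sqrt{f_\Pi(x)}-\sqrt{f_{\Pi'}(x)}\Big|\le p^{-1/2+o(1)}.
$$

*Then $\max_x|f^0_\Pi(x)-f^0_{\Pi'}(x)|\le p^{-\omega/2+o(1)}$.*

### 2.3. An empirical Bayes testing procedure

Merge all count vectors with $\max_jx_j>(\log p)^2$ into a single cell, written $\infty$, and let every other vector be its own cell. Denote the set of cells by $\mathcal X$ and the observed cell proportions by $\hat f$. Put

$$
t=\{p^{-1}\log(4p|\mathcal X|)\}^{1/2}.
$$

**Definition 2.1.**

1. Let $\mathcal C$ be the set of probability measures $\Pi'$ on $\Theta$ with $|f_{\Pi'}(x)^{1/2}-\hat f(x)^{1/2}|\le t$ for all $x\in\mathcal X$. If $\mathcal C$ is empty, make no calls.
2. For each cell compute $\hat f^0(x)=\min\{\hat f(x),\ t+\sup_{\Pi'\in\mathcal C}f^0_{\Pi'}(x)\}$.
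3. Give site $i$ the score $\widehat{\mathrm{fdr}}_i=\hat f^0(X_i)/\hat f(X_i)$. Sort the scores increasingly, breaking ties uniformly at random.
4. Find the largest $J$ with $\sum_{i\le J}\widehat{\mathrm{fdr}}_{(i)}+pt+1\le\alpha J$, taking $J=0$ if there is none.
5. Call the first $J$ sites.

Each supremum in step 2 is a linear program over measures on a rectangle, with a number of constraints that is polylogarithmic in $p$.

**Theorem 2.2.** *For all $p,M,N,K,A$ and all parameter configurations, the procedure satisfies*

$$
\mathrm{FDR}\le\alpha,\qquad P(V>\alpha R)\le1/p,\qquad EV\le\alpha ER+1 .
$$

**Theorem 2.3.** *Let $M\ge2$ and assume (2.3). Uniformly over all parameter laws with $\gamma(\Pi)>0$, the procedure satisfies*

$$
ES\ge pT(\Pi)\Big\{1-\frac{p^{-\omega/2+o(1)}}{\gamma(\Pi)}\Big\}.
$$

*If $A$ is bounded and the condition $N/\log p\to\infty$ is weakened to $N\to\infty$, the bound holds with $o(1)$ in place of $p^{-\omega/2+o(1)}$.*

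Our main theorem states that this rate cannot be improved.

**Theorem 2.4.** *Let $M\ge1$, and assume (2.3) and $\liminf A>0$. For every sufficiently small $\gamma_0>0$, with the parameters sampled from $\Pi$,*

$$
\inf_{\delta\ \mathrm{valid}}\ \sup_{\Pi:\ \gamma(\Pi)\ge\gamma_0}\{pT(\Pi)-E_\Pi S\}=p^{1-\omega/2+o(1)}. \tag{2.5}
$$

*For $M\ge2$, the lower bound holds even if all sites share one known error rate.*

*The same conclusions hold if validity is replaced by $EV\le\alpha ER+1$. In that case the priors may also be restricted to $P(\mu=1)\le\pi_1$ for any fixed $\pi_1>0$, with $\gamma_0$ small in terms of $\pi_1$.*

## 3. Implications for sequencing design

Theorem 2.4 reduces the comparison of regret exponents to the geometry of $W(\lambda)$.

**Theorem 3.1.** *For $M\ge2$, the function $\omega_M(\lambda)$ is positive and nondecreasing in $\lambda$. Moreover:*

1. *If $\lambda<\pi/2$, then $\omega_M(\lambda)<1$.*
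2. *If $M$ is even and $\lambda\ge\pi/2$, then $\omega_M(\lambda)=1$. If $M$ is odd, the same holds for*
$$\lambda\ge\tfrac12\Big\{\pi^2+\log^2\frac{M+1}{M-1}\Big\}^{1/2},$$
*and in particular for $\lambda\ge1.61$.*
3. *If $\lambda\le1$, then $2\lambda e^{-\lambda}\le\omega_M(\lambda)\le2(1-e^{-\lambda})$.*

The two theorems give the following classification.

| Pools | Reads per chromosome | Minimax regret |
|---|---|---|
| $M=1$ | any $\lambda$ | $p^{1-o(1)}$ |
| $M\ge2$ | $\lambda<\pi/2$ | $p^{1-\omega/2+o(1)}$ with $0<\omega<1$ |
| $M$ even | $\lambda\ge\pi/2$ | $p^{1/2+o(1)}$ |
| $M\ge3$ odd | $\lambda\ge1.61$ | $p^{1/2+o(1)}$ |

Dividing one pool into two equal pools leaves the cohort, the total number of reads and $\lambda$ unchanged. When $\lambda\ge\pi/2$, this one extra library lowers the regret exponent from $1$ to $1/2$. When $\lambda<\pi/2$, no fixed number of libraries reaches $1/2$.

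These statements concern the cost of learning the oracle for a given design. More pools or deeper sequencing can still improve the oracle itself.

## 4. Conclusion and discussion

An unknown error rate at every site need not prevent empirical Bayes variant calling from being both valid and asymptotically optimal. With two pools, arbitrary heterogeneity of the errors, including dependence on the allele frequency, leaves the minimax exponent unchanged.

The common frequency across pools is essential, which is a reason to allocate individuals to pools at random. Zhao, Wang and Wei (2013) let frequencies vary between pools according to a parametric prior. If they may vary arbitrarily, the regret is again $p^{1-o(1)}$. To see this, replace $\tau_1$ in Case 2 of Lemma S.3 by its $M$-fold product.

We have assumed independent sites, equal DNA contributions, a common depth, and an error rate shared by the pools at each site. Subsampling unequal depths to a common value preserves validity, but the comparison is then with the oracle for the retained reads. Errors that vary between pools are not covered. Finally, the power results identify exponents only. We have not evaluated the $p^{o(1)}$ factors or the numerical performance of the procedure.

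## Supplement: Proofs of the theorems

Throughout, $L=\log p$, $y=MN\theta$, $b=N\varepsilon/3\in[0,A]$ and $s=1-4b/N$. The read probability in (2.1) is then $q_j=(b+sn_j)/N$. The letters $c,C$ denote positive constants independent of $p$, and $\|\cdot\|$ is the total variation norm. A quantity is *negligible* if it is $O(p^{-k})$ for every $k$. We often use the kernel

$$
\mathcal K(\zeta;b,y)=E\prod_je^{\zeta_j(b+sn_j)}=e^{b\sum_j\zeta_j}\prod_j\{1+\theta(e^{s\zeta_j}-1)\}^N. \tag{S.1}
$$

We need three facts from planar potential theory [Port and Stone (1978), Ransford (1995)]. For a compact set $\mathcal D$ in an open half-plane, let $h(w)$ be the probability that Brownian motion from $w$ hits $\mathcal D$ before leaving the half-plane.

- **(P1)** Brownian motion started in the closure of a connected open planar set enters that set immediately, almost surely.
- **(P2)** If $\mathcal D$ is a finite union of nondegenerate continua, then $h$ is continuous, equals $1$ on $\mathcal D$, and is the Green potential of a finite measure on $\mathcal D$.
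- **(P3)** If a holomorphic function is bounded by $B_1$ on the half-plane and by $B_0\le B_1$ on such a set $\mathcal D$, its modulus at $w$ is at most $B_0^{h(w)}B_1^{1-h(w)}$.

### S.1. Proof of Theorem 3.1

Write $z_j=1+\zeta_j/\lambda$, so that $2\operatorname{Re}\zeta_j+|\zeta_j|^2/\lambda=\lambda(|z_j|^2-1)$. The sets $Z(\lambda)$ increase with $\lambda$. Taking all $z_j$ equal shows that $W(\lambda)$ contains $\{e^{\lambda(z-1)}:|z|\le1\}$, which has nonempty interior. This proves monotonicity and positivity.

*Part 3.* For $w\in W(\lambda)$, the Cauchy–Schwarz inequality gives

$$
|e^\lambda w-1|\le\frac1M\sum_j\sum_{k\ge1}\frac{\lambda^k|z_j|^k}{k!}
\le(e^\lambda-1)^{1/2}\Big(\frac1M\sum_je^{\lambda|z_j|^2}-1\Big)^{1/2}\le e^\lambda-1 .
$$

Thus $W(\lambda)$ lies in the disc of radius $1-e^{-\lambda}$ tangent to the line $\operatorname{Re}w=1$ at $1$. In particular, it meets that line only at $1$.

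For $\lambda\le1$, the curve $\exp\{\lambda(e^{i\varphi}-1)\}$ has curvature

$$
\frac{1+\lambda\cos\varphi}{\lambda e^{\lambda(\cos\varphi-1)}}\in[0,e^\lambda/\lambda].
$$

By Blaschke's rolling theorem, it encloses the tangent disc at $1$ of radius $\lambda e^{-\lambda}$. The probability of hitting a tangent disc of radius $r$ from an exterior point $w$ is $2r\operatorname{Re}\{1/(1-w)\}$, because this bounded harmonic function equals $1$ on the circle and $0$ on the line. Part 3 follows.

*Part 2.* For even $M$, take $\lambda+\zeta_j=i\pi/2$ in half of the pools and $-i\pi/2$ in the others. For $M=2k+1$, put $a=\frac12\log\{(k+1)/k\}$. Take $\lambda+\zeta_j=-a+i\pi/2$ in $k+1$ pools and $a-i\pi/2$ in the others. In both cases $\sum_je^{\zeta_j}=0$, and $|z_j|\le1$ under the stated condition. Hence $0\in W(\lambda)$.

*Part 1.* Let $\lambda_0=\pi/2$. We claim that for all $\zeta\in\mathbb C$,

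$$
e^{2\operatorname{Re}\zeta+|\zeta|^2/\lambda_0}+2e^{\lambda_0}\operatorname{Re}e^\zeta\ge1 . \tag{S.2}
$$

Put $a=\operatorname{Re}\zeta+\lambda_0$, $U=\lambda_0-|\operatorname{Im}\zeta|$ and $Q=(a^2+U^2)/\lambda_0-2U$. The claim becomes $e^Q+2e^a\sin U\ge1$.

Suppose that $U\le0$, and put $r=-2U$ and $k=r/(1+r)$. The second derivative of $\log(1+re^a)$ in $a$ is at most $1/4$, so

$$
\log(1+re^a)\le\log(1+r)+ka+a^2/8.
$$

Also $r-\log(1+r)\ge k^2/2$. Therefore

$$
Q-\log(1+re^a)\ge(2/\pi-1/8)a^2-ka+k^2/2\ge(a-k)^2/2\ge0 .
$$

Since $2\sin U\ge-r$, the claim follows in this case.

Suppose that $0<U\le\pi/2$, and put $r=2\sin U$. Jensen's inequality gives $e^Q+re^a\ge(1+r)e^{(Q+ra)/(1+r)}$. So it suffices to show that $Q+ra+(1+r)\log(1+r)\ge0$. We have $a^2/\lambda_0+ra\ge-\lambda_0\sin^2U$. The ratio $\{(1+r)\log(1+r)-r\}/r^2$ is decreasing and $r\le2$, so

$$
(1+r)\log(1+r)\ge2\sin U+(3\log3-2)\sin^2U .
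$$

As $\pi/2-(3\log3-2)<0.3$, it remains to prove that

$$
g(U)=2\sin U-0.3\sin^2U-2U+2U^2/\pi\ge0 .
$$

Now $g(0)=g'(0)=g'(\pi/2)=0$. Moreover, $g''(U)=1.2\sin^2U-2\sin U+4/\pi-0.6$ changes sign exactly once on $[0,\pi/2]$, from positive to negative. Hence $g'\ge0$ and $g\ge0$, which proves (S.2).

Let $\lambda<\lambda_0$ and $0\ne\zeta\in Z(\lambda)$. The average over coordinates of the first term in (S.2) is strictly less than $1$, so $\operatorname{Re}w>0$. The point $\zeta=0$ gives $w=1$. Thus $W(\lambda)$ is a compact subset of $\{\operatorname{Re}w>0\}$. Brownian motion from $0$ has positive probability of going around it to the line $\operatorname{Re}w=1$. $\square$

### S.2. A perturbation lemma

The next lemma transfers bounds between a Laplace transform and its exact binomial counterpart. It is an elementary analogue of ellipticity estimates in analytic microlocal analysis [Sjöstrand (1982)].

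**Lemma S.1.** *Let $d\le2$ and $N/L\to\infty$. Let $B\subset\mathbb C^d$ be an open ball of fixed radius $r$ with bounded centre $u_0$. Let $\nu$ be a complex measure on $\{\xi\in\mathbb R^d:|\xi|\le CL\}$ with $\|\nu\|\le p^C$. Let $\Psi(u,\xi)$ be holomorphic on $B\times\{|\xi|<cN\}$, with $|\Psi|\le C|\xi|^2/N$. Put*

$$
F(u)=\int e^{u\cdot\xi}\,d\nu,\qquad \tilde F(u)=\int e^{u\cdot\xi+\Psi(u,\xi)}\,d\nu .
$$

*Then, for large $p$ and uniformly in these data,*

$$
\text{(a)}\ \ |\tilde F(u_0)|\le2\sup_B|F|+p^{-1},\qquad
\text{(b)}\ \ |F(u_0)|\le p^{o(1)}\sup_B|\tilde F|+p^{-1}.
$$

*Proof.* For fixed $u$, expand $e^{\Psi}=1+\sum_{|k|\ge1}c_k\xi^k$ using multi-indices. Cauchy's estimate at radius $\sqrt{N|k|}$ gives

$$
|c_k|\le\{C/(N|k|)\}^{|k|/2},\qquad 1\le|k|\le L. \tag{S.3}
$$

At radius $\sqrt{NL}$ it gives $|c_k|\le p^C(NL)^{-|k|/2}$ for all $k$. For $|\xi|=O(L)$, the terms with $|k|>L$ therefore sum to at most $p^C\sum_{l>L}(l+1)(CL/N)^{l/2}$, which is negligible.

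For (a), Cauchy's estimate also gives $|\partial^kF(u_0)|\le(C|k|)^{|k|}\sup_B|F|$. By (S.3), the terms with $1\le|k|\le L$ contribute at most

$$
\sum_{1\le l\le L}(l+1)(Cl/N)^{l/2}\sup_B|F|=o(1)\sup_B|F|.
$$

For (b), we may assume that $|F(u_0)|\ge1/p$. Let $u_*$ maximize $|F(u)|e^{-C_0L|u-u_0|^2}$ over $\mathbb C^d$. Since $|F(u)|\le p^Ce^{CL|u|}$, the maximum exists, and $|u_*-u_0|\le r/2$ if the constant $C_0$ is large. Clearly $|F(u_*)|\ge|F(u_0)|$.

Put $\xi_*=2C_0L\,\overline{(u_*-u_0)}$. Maximality gives, for every $v\in\mathbb C^d$,

$$
|F(u_*+v)e^{-\xi_*\cdot v}|\le|F(u_*)|e^{C_0L|v|^2}.
$$

Cauchy's estimate in $v$ at radius $\sqrt{|k|/L}$ then yields

$$
\Big|\int(\xi-\xi_*)^ke^{u_*\cdot\xi}\,d\nu\Big|\le|F(u_*)|\,(CL|k|)^{|k|/2}. \tag{S.4}
$$

We have $\nabla_\xi\Psi(u,\xi_*)=O(L/N)$ uniformly in $u$. By Brouwer's theorem, some $u\in B$ solves $u+\nabla_\xi\Psi(u,\xi_*)=u_*$. For this $u$, Taylor expansion about $\xi_*$ gives

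$$
u\cdot\xi+\Psi(u,\xi)=u_*\cdot\xi+a_p+\Psi_*(\xi-\xi_*).
$$

Here $a_p=O(L^2/N)=o(L)$ does not depend on $\xi$. Also $|\Psi_*(v)|\le C|v|^2/N$ for $|v|\le cN/4$, because the second derivatives of $\Psi$ are $O(1/N)$ on $|\xi|\le cN/2$.

The coefficient bounds above therefore apply to $e^{\Psi_*}$. Together with (S.4), they give

$$
e^{-a_p}\tilde F(u)=F(u_*)\Big\{1+O\Big(\sum_{l\ge1}(l+1)(CL/N)^{l/2}\Big)\Big\}+\text{negligible}=F(u_*)\{1+o(1)\}.
$$

This proves (b). $\square$

### S.3. Proof of Theorem 2.1

*Step 1: approximating $W(\lambda)$ from inside.* Define $Z^\circ(\lambda)$ by strict inequality in (2.4), and let $W^\circ(\lambda)$ be its image. The set $Z^\circ(\lambda)$ is convex, open and dense in $Z(\lambda)$. Thus $W^\circ(\lambda)$ is connected, open and dense in $W(\lambda)$. By (P1), the two sets have the same hitting probability. Also $W^\circ(\lambda)$ is the increasing union of the sets $W^\circ(\lambda_1)$ with $\lambda_1<\lambda$.

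Fix $\eta\in(0,\omega)$. We can therefore choose $\lambda_1<\lambda$ and a finite union of closed discs $\mathcal D\subset W^\circ(\lambda_1)$ whose hitting probability exceeds $\omega-\eta$ in a neighbourhood of $0$.

Every $w\in\mathcal D$ has a preimage $\zeta\in Z^\circ(\lambda_1)$ with $e^{\zeta_1}\ne e^{\zeta_2}$, since these two exponentials can be perturbed in opposite directions. At such a point, with the other coordinates fixed, the map $(\zeta_1,\zeta_2)\mapsto(\sigma,w)$ is locally biholomorphic. Choose a small neighbourhood of each such point. Finitely many of them suffice to cover $\mathcal D$, and their closures form a compact set $Z_1\subset Z^\circ(\lambda_1)$.

*Step 2: estimating the kernel.* Given $n_j$, extend the reads of pool $j$ to an infinite i.i.d. sequence. Let $X'_j$ count the alternative reads among the first $K'_j$, where the $K'_j$ are independent Poisson variables with mean $\lambda_1N$.

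For $\zeta\in Z_1$, put $z_j=1+\zeta_j/\lambda_1$ and $Y=\prod_jz_j^{X'_j}$. Then $EY=\mathcal K(\zeta;b,y)$. Replacing $\zeta_j$ by $2\operatorname{Re}\zeta_j+|\zeta_j|^2/\lambda_1$ in (S.1) gives $E|Y|^2$. As $s\to1$ uniformly,

$$
E|Y|^2\le e^{CA-cy}. \tag{S.5}
$$

Let $Y_0(X)=E\{Y\,I(\max_jK'_j\le K)\mid X\}$. This function does not depend on the parameters, because the subsampled counts are conditionally hypergeometric. It also satisfies (S.5). Since $P(\max_jK'_j>K)\le Me^{-cN}$, its mean differs negligibly from $\mathcal K$.

Next, $P(X\in\infty)\le M\exp(-L^2+CA+Cy)$. By (S.5) and Cauchy–Schwarz, $E\{|Y_0|I(X\in\infty)\}$ is negligible uniformly in $(b,y)$; treat $y\le L^{3/2}$ and $y>L^{3/2}$ separately. On the other cells, the hypothesis gives

$$
\sum_x|Y_0||f_\Pi-f_{\Pi'}|\le p^{-1/2+o(1)}\sum_x|Y_0|\big(\sqrt{f_\Pi}+\sqrt{f_{\Pi'}}\big)\le p^{-1/2+o(1)}\,|\mathcal X|^{1/2}e^{CA}.
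$$

The right side is $p^{-1/2+o(1)}$.

Let $\nu$ be the restriction of $\Pi-\Pi'$ to $y\le C_1L$. For large $C_1$, (S.5) shows that the omitted part changes the integral of $\mathcal K$ by $O(1/p)$. It changes each null probability by $O(1/p)$ as well, since $(1-\theta)^{MN}\le e^{-y}$. Thus

$$
\sup_{\zeta\in Z_1}\Big|\int\mathcal K\,d\nu\Big|\le p^{-1/2+o(1)}.
$$

*Step 3: eliminating the error rates.* Put $F(\sigma,w)=\int e^{b\sigma+y(w-1)}d\nu$. By (S.1),

$$
\mathcal K=\exp\{b\sigma+y(w-1)+\Psi\},
$$

where $\Psi/N$ is holomorphic in $\zeta$ and in $(b/N,y/N)$ near the origin, and vanishes to second order at that origin. Apply Lemma S.1(b) in the local coordinates of Step 1. For each $w\in\mathcal D$, it gives $|F(\sigma,w)|\le p^{-1/2+o(1)}$ on a disc of values of $\sigma$ with bounded centre and radius bounded below.

For $\operatorname{Re}w\le1$ we have $|F(\sigma,w)|\le2e^{A|\sigma|}$, which is $p^{o(1)}$ on every fixed disc. Apply Hadamard's three-circles theorem in $\sigma$ with an arbitrarily large fixed outer radius. The weight of the inner circle tends to $1$ as that radius grows. Hence

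$$
\sup_{w\in\mathcal D,\ |\sigma|\le5M\lambda}|F(\sigma,w)|\le p^{-1/2+o(1)}.
$$

*Step 4: extrapolating to the null.* By (P3), $|F(\sigma,w)|\le p^{-(\omega-\eta)/2+o(1)}$ for $w$ near $0$ and $|\sigma|\le5M\lambda$. Since $(1-\theta)^{MN}=\exp\{-y+O(|y|^2/N)\}$, Lemma S.1(a) in the variable $y$ gives the same bound for

$$
H(\sigma)=\int e^{b\sigma}(1-\theta)^{MN}d\nu .
$$

Given $\mu=0$, the probability of $x$ is a polynomial $\sum_la_l(x)b^l$. Its coefficients are dominated in absolute value by those of $(1+2b/N)^{MK}$, so $|a_l(x)|\le(2MK/N)^l/l!$. Cauchy's estimate gives

$$
|f^0_\nu(x)|=\Big|\sum_la_l(x)H^{(l)}(0)\Big|\le\sum_l\Big(\frac{2K}{5\lambda N}\Big)^l\sup_{|\sigma|\le5M\lambda}|H(\sigma)|\le p^{-(\omega-\eta)/2+o(1)}.
$$

Since $\eta$ is arbitrary, the theorem follows. $\square$

### S.4. Proofs of Theorems 2.2 and 2.3

*Validity.* The number of sites in cell $x$ is a sum of independent Bernoulli variables with mean $pf_\Pi(x)$. Chernoff's bound and the inequality $g\log(g/f)-g+f\ge(\sqrt g-\sqrt f)^2$ show that $\Pi\in\mathcal C$, except with probability at most $2|\mathcal X|e^{-pt^2}$.

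By Hoeffding's inequality, every cell contains at most $p\{f^0_\Pi(x)+t\}$ nulls, except with probability at most $|\mathcal X|e^{-2pt^2}$. On these two events, the proportion of nulls in each occupied cell is at most its score.

The number $J$ does not depend on the tie-breaking. The called set consists of whole groups of equal score and a uniform sample from at most one further group. By the inequality for sampling without replacement [Hoeffding (1963)], the number of nulls in that sample exceeds its conditional mean by $pt$ with probability at most $e^{-2pt^2}$.

The three failure probabilities total at most $1/p$. Outside them, either $J=0$ or

$$
V\le\sum_{i\le J}\widehat{\mathrm{fdr}}_{(i)}+pt\le\alpha J-1\le(\alpha-1/p)R. \tag{S.6}
$$

If $\alpha\le1/p$, no calls are ever made. Otherwise (S.6) gives all three assertions of Theorem 2.2. $\square$

*Power.* Work on the same event, and drop the subscript $\Pi$. Theorem 2.1 applies to $\Pi$ and every $\Pi'\in\mathcal C$. The null probability of the cell $\infty$ is negligible under any prior, being at most $M(KA/N)^l/l!$ with $l=\lfloor L^2\rfloor+1$. Also $|\hat f-f|\le2t$ and $f^0\le f$. Since $|\mathcal X|=p^{o(1)}$, there is a deterministic $e_p=p^{-\omega/2+o(1)}$ with

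$$
f^0(\infty)+\sum_{x\in\mathcal X}\big(|\hat f-f|+|\hat f^0-f^0|\big)\le e_p .
$$

Put $\eta=(e_p+t+2/p)/\gamma(\Pi)$. We may assume that $\eta\le1/2$, as otherwise the desired bound is trivial. Let $\phi_*$ attain (2.2). Define $\phi=(1-\eta)\phi_*+\eta I(\alpha f>f^0)$, and then reset $\phi$ to $1$ on the cell $\infty$. We obtain

$$
\sum_x\phi\,(\alpha\hat f-\hat f^0)\ge\eta\gamma(\Pi)-e_p=t+2/p .
$$

Let $J_0=\lfloor p\sum\phi\hat f\rfloor$. The $J_0$ smallest scores sum to at most $p\sum\phi\hat f^0$, which is at most $\alpha J_0-pt-1$. Hence $J\ge J_0$. The scores lie in $[0,1]$, so (S.6) gives

$$
S\ge J_0-p\sum\phi\hat f^0-pt\ge p\{(1-\eta)T-e_p-t-1/p\}\ge(1-2\eta)pT,
$$

where the last step uses $\gamma\le T$. Taking expectations proves the first assertion of Theorem 2.3.

For the second assertion, apply Theorem 2.1 with $p'=\min(p,e^{\sqrt N})$ in place of $p$. Its hypotheses hold, and $|\mathcal X|\le C\min(L^2,K)^M\le C(\log p')^{2M}$. Thus $e_p=o(1)$, and the same argument applies. $\square$

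### S.5. Proof of Theorem 2.4

The upper bound follows from Theorems 2.2 and 2.3 when $M\ge2$, and it is trivial when $M=1$.

For the lower bound, fix $0<b_0<\liminf A$. Write $\langle\theta\rangle$ for the point mass at frequency $\theta$ and $b=b_0$. Put $P_0=1-f_{\langle0\rangle}(0)$, which tends to $1-e^{-M\lambda b_0}$. Call $\rho\in(0,\infty)^M$ *admissible* if $\sum_je^{\lambda(\rho_j-1)}\le M$.

**Lemma S.2.** *For every $C_2$ there is a $C_3$ such that, uniformly over $x$ with $\sum_jx_j\le C_2L$, some admissible $\rho$ satisfies*

$$
\int_0^{C_3L}f_{\langle y/(MN)\rangle}(x)\,dy\ge p^{-o(1)}\prod_j\rho_j^{-x_j}.
$$

*Proof.* Let $\rho$ maximize $\sum_j(x_j+1)\log\rho_j$ over admissible vectors. The constraint is active. The Lagrange conditions give $m>0$ such that, with $k_j=me^{\lambda(\rho_j-1)}$,

$$
x_j+1=\lambda\rho_jk_j,\qquad\sum_jk_j=Mm .
$$

The $\rho_j$ are bounded and at least one is $\ge1$, so $c\le m\le CL$. Moreover $e^{-\lambda}\le k_j/m\le M$.

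Take any $\theta$ with $N\theta\in[m,m+1]$, and consider the event that $n_j=\lceil k_j\rceil$ for all $j$. On this event, $(1-o(1))\lambda k_j\le Kq_j\le\lambda k_j+o(L)$. All counts and means are $O(L)$. Each binomial probability is therefore at least $e^{-CL^2/N}$ times the corresponding Poisson probability. Stirling's formula gives

$$
\begin{aligned}
\log P(n_j=\lceil k_j\rceil)&\ge-\lambda k_j(\rho_j-1)+k_j-m-o(L),\\
\log P(X_j=x_j\mid n_j=\lceil k_j\rceil)&\ge-x_j\log\rho_j+x_j-\lambda k_j-o(L).
\end{aligned}
$$

By the Lagrange conditions, the right sides sum over $j$ to $-\sum_jx_j\log\rho_j-o(L)$. Integrating over the stated range of $\theta$ proves the lemma. $\square$

The next lemma changes the null mass while barely changing the observable distribution.

**Lemma S.3.** *Fix $\eta'>0$ and put $\Delta=p^{-\omega/2-\eta'}$. For large $p$ there are a signed measure $\tau$ of total mass zero and a measure $\Lambda\ge|\tau|$ of mass $o(1)$ with the following properties.*

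1. *Both are supported on $\{b=b_0\}$ if $M\ge2$, and on $\{b=b_0\}\cup\{\theta=0,\ b\le b_0\}$ if $M=1$.*
2. *$\sum_xf^0_\tau\ge\Delta$ and $\sum_{x\ne0}(f^0_\tau-\alpha f_\tau)\ge\Delta$.*
3. *$\sum_xf_\tau^2/f_\Pi=O(1/p)$ whenever $\Pi\ge\Lambda+c\langle0\rangle+c\langle1\rangle$ for a fixed $c>0$.*

*Proof.* **Case 1: $\omega=1$.** Take $\tau=p^{-1/2}(\langle0\rangle-\langle1\rangle)$ and $\Lambda=|\tau|$. Both sums in property 2 are at least $(1-\alpha)P_0p^{-1/2}$. The sum in property 3 is at most $4/(cp)$.

**Case 2: $M=1$.** Regard the law $Q_{y,b}$ of $(X,\mu)$ as a vector in $\ell^1$. Both $y\mapsto Q_{y,b_0}$ and $b\mapsto Q_{0,b}$ are polynomials whose $l$th coefficients have norm at most $C^l/l!$.

The vector $Q_{0,b_0}+\partial_yQ_{y,b_0}|_{y=0}$ is the law given exactly one carrier. Its $X$-marginal equals that of $Q_{0,b_1}$, where $b_1=b_0+1-4b_0/N$. The first law has $\mu=1$ and the second has $\mu=0$.

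Let $\ell=\lceil4L/\log L\rceil$. Use Lagrange interpolation at $\ell+1$ equally spaced points of $[0,1]$ and of $[0,b_0]$. This gives a signed measure $\tau_1$ in $y$, placed at $b=b_0$, and a signed measure $\tau_0$ in $b$, placed at $y=0$, such that

$$
\int g\,d\tau_1=g(0)+g'(0),\qquad\int g\,d\tau_0=g(b_1)
$$

for all polynomials $g$ of degree at most $\ell$. Both have total mass $1$ and norm at most $C^\ell=p^{o(1)}$. They reproduce the two laws above with $\ell^1$ error at most $C^\ell\sum_{l>\ell}C^l/l!\le p^{-3}$.

Take $\tau=c_p(\tau_0-\tau_1)$ and $\Lambda=|\tau|$, where $c_p=p^{-o(1)}$ makes $\|\tau\|\le1/L$. Then $\sum_x|f_\tau|\le2p^{-3}$, while $f^0_\tau$ is within $2p^{-3}$ of $c_p$ times the $X$-marginal of $Q_{0,b_1}$. This gives property 2. Property 3 follows from $|f_\tau|\le f_\Pi$.

**Case 3: $M\ge2$ and $\omega<1$.** We may assume that $\omega/2+\eta'<1/2$.

*An extremal transform.* For small $\eta>0$, let $W_\eta$ be the closed $\eta$-neighbourhood of $W(\lambda)$. It does not contain $0$. Let $h$ be its hitting probability in the half-plane $\Omega=\{\operatorname{Re}w<1+2\eta\}$. Brownian paths are continuous, avoid the point $1$, and cross a line immediately after reaching it. Hence $h(0)\downarrow\omega$ as $\eta\downarrow0$.

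The Green function of $\Omega$ with pole $a$ is $-\log|(w-a)/(w-a^*)|$, where $a^*$ is the reflection of $a$ in $\partial\Omega$. Approximate the measure in (P2) weakly by finitely many atoms of equal mass $c_0$. Let $B$ be the product of the corresponding factors $(w-a)/(w-a^*)$.

The potentials converge uniformly on compact subsets of $\Omega\setminus W_\eta$. We can thus make $c_0\log|B|$ differ from $-h$ by at most $\eta/2$, both at $0$ and on the level set $\{h=1-\eta/2\}$. By the maximum principle, $c_0\log|B|\le-(1-\eta)$ on $W_\eta$.

Take $n=\lceil c_0(1/2+\eta)L/(1-\eta)\rceil$. If $\eta$ is small enough, then for large $p$,

$$
\sup_{W_\eta}|B^n|\le p^{-1/2-\eta},\qquad|B(0)^n|\ge p^{-\omega/2-\eta'/2}.
$$

On $\partial\Omega$ we have $|B^n-1|\le\min(2,Cn/|w|)$. The Paley–Wiener theorem gives

$$
B(w)^n=1+\int_0^\infty e^{y(w-1-2\eta)}g(y)\,dy,\qquad\|g\|_{L^2}=O(\sqrt L).
$$

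For large $C_1$, cutting the integral at $C_1L$ changes it by at most $1/p$ on $\operatorname{Re}w\le1+\eta$. Multiply the resulting measure by a constant of modulus one to make its transform positive at $0$, and take its real part. Since $W_\eta$ is symmetric under conjugation, we obtain a real measure $\nu$ on $[0,C_1L]$, with $\|\nu\|=O(\sqrt L)$, whose transform $F(w)=\int e^{y(w-1)}d\nu$ satisfies

$$
\sup_{W_\eta}|F|\le2p^{-1/2-\eta},\qquad F(0)\ge\tfrac12p^{-\omega/2-\eta'/2}. \tag{S.7}
$$

On $\{b=b_0\}$ define $d\nu_1=c_pe^{-y}(1-\theta)^{-MN}d\nu$, where $c_p=p^{-o(1)}\le1$ makes $\|\nu_1\|\le1/L$. Then, exactly,

$$
f^0_{\nu_1}=c_pF(0)f_{\langle0\rangle}. \tag{S.8}
$$

*The observable distribution.* Cauchy's coefficient formula gives

$$
\{1+(z-1)q\}^K=\int_{-\pi}^{\pi}e^{Kq(z-1)e^{i\varphi}}\ \frac{K!}{2\pi K^K}\,e^{Ke^{i\varphi}-iK\varphi}\,d\varphi .
$$

The weight multiplying the first exponential has modulus at most $C\sqrt K e^{-K(1-\cos\varphi)}$. Its integral is bounded, and its mass outside any fixed neighbourhood of $0$ is negligible.

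Apply this formula in each pool, at a point $z$ with $\lambda(z-1)\in Z(\lambda)$. The generating function of $f_{\nu_1}$ becomes a weighted integral of $\int\mathcal K(\zeta';b_0,y)\,d\nu_1$, where $\zeta'_j=(K/N)(z_j-1)e^{i\varphi_j}$. This inner integral is always $O(p^C)$.

When all $\varphi_j$ lie in a small fixed neighbourhood of $0$, the point $M^{-1}\sum_je^{s\zeta'_j}$ lies within $\eta/2$ of $W(\lambda)$. Lemma S.1(a) and (S.7) then bound the inner integral by $Cp^{-1/2-\eta}$. Consequently

$$
\Big|\sum_xf_{\nu_1}(x)\prod_jz_j^{x_j}\Big|\le Cp^{-1/2-\eta}.
$$

Taking $z=(1,\dots,1)$ shows that the total mass $m_0$ of $\nu_1$ is $O(p^{-1/2-\eta})$. For every admissible $\rho$, Cauchy's estimate on the torus $|z_j|^2=\rho_j$ gives

$$
f_{\nu_1}(x)^2\le Cp^{-1-2\eta}\prod_j\rho_j^{-x_j}. \tag{S.9}
$$

*The perturbation.* By an exponential moment bound, we can choose $C_2$ so that $P(\sum_jX_j>C_2L)\le p^{-3}$ whenever $y\le C_1L$ and $b=b_0$. Take $C_3$ from Lemma S.2 and set

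$$
\tau=\nu_1-m_0\langle1\rangle,\qquad\Lambda=|\tau|+L^{-2}\int_0^{C_3L}\langle y/(MN)\rangle\,dy .
$$

Property 2 follows from (S.7), (S.8) and $\sum_{x\ne0}f_\tau=-f_\tau(0)=O(p^{-1/2})$.

For property 3, Lemma S.2 and (S.9) show that the $O(L^M)$ vectors with $\sum_jx_j\le C_2L$ contribute at most $p^{-1-2\eta+o(1)}$ to $\sum_xf_{\nu_1}^2/f_\Pi$. The other vectors contribute at most $p^{-3}$, because $|f_{\nu_1}|\le f_\Pi$. The atom at $\theta=1$ adds $O(m_0^2)$. $\square$

*Completion of the proof.* Fix a small $\beta>0$. For a number $\kappa$ chosen below and bounded away from $0$ and $1$, put

$$
\Pi=(1-\beta-\kappa-\|\Lambda\|)\langle0\rangle+\kappa\langle1\rangle+\beta\langle1/(MN)\rangle+\Lambda,\qquad\Pi'=\Pi+\tau .
$$

Both are probability measures. Summing over $x_1>K/2$ shows that $\gamma(\Pi)\ge\alpha\kappa-o(1)$.

We first compare the two experiments. The variable $Y=f_\tau(X)/f_\Pi(X)$ satisfies $|Y|\le1$, $E_\Pi Y=0$ and $E_\Pi Y^2=O(1/p)$. Hence $E_\Pi(1+Y)^r\le1+C_r/p$ for each fixed $r\ge2$. The likelihood ratio of the full sample therefore has bounded $r$th moment. By Hölder's inequality, any possibly randomized statistic $D\in[0,p]$ satisfies

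$$
E_{\Pi'}D\ge p\Delta/2\quad\Longrightarrow\quad E_\Pi D\ge c_r\,p\,\Delta^{r/(r-1)}. \tag{S.10}
$$

We next examine the posterior odds $\mathcal O(x)=(f_\Pi-f^0_\Pi)(x)/f^0_\Pi(x)$. For large $p$ we have $c\beta\le\mathcal O(0)\le C\beta$, with constants independent of $\beta$. The ratio $f^0_\Pi/f_{\langle0\rangle}$ is nonincreasing in each coordinate, because $b\le b_0$ throughout.

All nonnull sites have $b=b_0$. Hence $(f_\Pi-f^0_\Pi)/f_{\langle0\rangle}$ is a positive combination, over carrier vectors $n\ne0$, of products $\prod_jr_j^{x_j}$ with odds ratios $r_j\ge1+sn_j/b_0$. The weights are symmetric in the pools, so the weighted mean of each $n_j$ is at least $1/M$. It follows that

$$
\mathcal O(x)\ge\{1+s/(Mb_0)\}\,\mathcal O(0)\qquad\text{for all }x\ne0. \tag{S.11}
$$

*Procedures with $\mathrm{FDR}\le\alpha$.* Choose $\kappa=1-\alpha+O(\beta)+o(1)$ so that $\sum_xf^0_\Pi=\alpha$ exactly. The oracle for $\Pi$ then calls every site. Let $D=p-R$. Since

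$$
\frac V{R\vee1}\ge\frac1p\Big\{\sum_i(1-\mu_i)-D\Big\},
$$

validity under $\Pi'$ and property 2 force $E_{\Pi'}D\ge p\Delta$. Under $\Pi$, (S.11) shows that every site has posterior probability at least $c\beta$ of being a variant. The regret is therefore at least $c\beta E_\Pi D$.

*Procedures with $EV\le\alpha ER+1$.* Choose $\kappa$ so that $\sum_{x\ne0}(f^0_\Pi-\alpha f_\Pi)=0$. This linear equation has the solution

$$
\kappa=\frac{(1-\alpha)P_0}{\alpha+(1-\alpha)P_0}+O(\beta)+o(1).
$$

Taking $b_0$ small, and then $\beta$ small, makes the proportion of variants under both priors as small as desired.

Let $D$ count the sites at which $\delta_i\ne I(X_i\ne0)$. Under $\Pi'$, property 2 gives

$$
1\ge E_{\Pi'}(V-\alpha R)\ge p\Delta-E_{\Pi'}D,
$$

so $E_{\Pi'}D\ge p\Delta/2$ for large $p$.

Under $\Pi$, (S.11) and the smallness of $\beta$ provide a constant $g>0$ and a threshold $t_0\in[\alpha+g,1)$ such that $\mathrm{fdr}(0)\ge t_0+g$ and $\mathrm{fdr}(x)\le t_0-g$ for $x\ne0$. With $a=(1-t_0)/(t_0-\alpha)$,

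$$
E_\Pi S-aE_\Pi(V-\alpha R)=(1+a)\sum_iE_\Pi\big[\delta_i\{t_0-\mathrm{fdr}(X_i)\}\big]\le pT(\Pi)-gE_\Pi D .
$$

The last step compares $\delta_i$ with the rule $I(X_i\ne0)$, which meets the constraint in (2.2) with equality. The regret is thus at least $gE_\Pi D-a$.

In both cases, (S.10) bounds the regret below by $cp\Delta^{r/(r-1)}-O(1)$. Since $r$ can be arbitrarily large and $\eta'$ arbitrarily small, (2.5) follows. When $M\ge2$, both priors have $b=b_0$ at every site, so the bound also holds for a known common error rate. $\square$
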